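# Tight oracle complexity bounds for Gaussian random linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many products with the constraint matrix are needed to solve a random linear program in standard form. We use Todd's model, with a Gaussian $m\times N$ matrix, $m/N$ bounded away from $0$ and $1$, and a planted optimal solution with half-normal nonzero entries. For any fixed success probability, $\Theta(\min\{N,1/\varepsilon\})$ products are necessary and sufficient to approximate the primal solution within $\varepsilon\sqrt N$. The lower bound applies to every randomized algorithm, even one that knows the optimal basis and can project exactly onto the affine constraints at the cost of one product. For $\varepsilon\ge 1/N$, it is attained by a restarted inexact block-decomposition (BD) method that never computes such projections. For a stopping criterion based on normalized infeasibilities and duality gap, we show that the complexity is $\min\{N,\varepsilon^{-1/3}\}$, up to a factor $\log(1/\varepsilon)$. The restarted method also identifies the optimal basis in $O(N\log N)$ iterations, whereas the best previous bound known to us for a first-order method in this model is $\tilde O(N^{2.5})$.

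## 1 Introduction

Let $A\in\mathbb R^{m\times N}$, $b\in\mathbb R^m$ and $c\in\mathbb R^N$. We consider the linear program (LP) and its dual

$$\min\{\langle c,x\rangle: Ax=b,\ x\ge0\},\qquad \max\{\langle b,y\rangle: A^Ty+z=c,\ z\ge0\}.\tag{1}$$

Monteiro, Ortiz and Svaiter [12] classify methods for conic problems such as (1) by their use of three operations:

**O.1)** a product with $A$ or $A^T$;

**O.2)** a projection onto the cone, here $\mathbb R^N_+$;

**O.3)** a projection onto the manifold $\{x:Ax=b\}$.

Their BD method replaces O.3 by a few conjugate gradient (CG) steps. On random semidefinite programs it performs far better than its worst-case bound predicts. This raises two questions. How fast can a method built from these operations be on random instances? How much is lost by giving up O.3? We answer both for the nonnegative orthant, in the following model.

**A.1)** $\alpha N\le m\le(1-\alpha)N$ for a fixed $\alpha\in(0,1/2]$, and $A=N^{-1/2}G$, where $G$ has independent standard normal entries.

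**A.2)** With $B=\{1,\dots,m\}$, the entries $x_i^*$ ($i\in B$) and $z_i^*$ ($i\notin B$) are independent half-normal variables, independent of $A$. All other entries of $x^*,z^*\in\mathbb R^N$ are zero.

**A.3)** $b=Ax^*$ and $c=A^Ty^*+z^*$. Here $y^*$ is either a deterministic vector with $\|y^*\|\le\sqrt N$, or the vector that makes $Ac=0$.

Thus $p^*=(x^*,y^*,z^*)$ is optimal, and its norm is of order $\sqrt N$. The model is due to Todd [20], and it has been used to analyze interior-point methods [1] and first-order methods [22].

We call $x$ *$\varepsilon$-close* if $\|x-x^*\|\le\varepsilon\sqrt N$. We call $(x,y,z)$ an *$\varepsilon$-KKT triple* if $x,z\ge0$ and

$$\|Ax-b\|\le\varepsilon\sqrt N,\qquad\|A^Ty+z-c\|\le\varepsilon\sqrt N,\qquad|\langle c,x\rangle-\langle b,y\rangle|\le\varepsilon N.$$

A *call* is one use of O.1 or O.3. An algorithm receives $b$ and $c$, accesses $A$ through adaptive calls, and may use randomness and unlimited further computation.

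**Theorem 1.1.** *Assume A.1–A.3 and let $\delta\in(0,1/2)$. There is a constant $C=C(\alpha,\delta)$ such that the following hold for $N\ge C$ and $0<\varepsilon\le1/C$.*

*a) An algorithm making at most $\min\{N,1/\varepsilon\}/C$ calls returns an $\varepsilon$-close point with probability at most $\delta$. An algorithm making at most $\min\{N,\varepsilon^{-1/3}\}/C$ calls returns an $\varepsilon$-KKT triple with probability at most $\delta$. Both bounds remain valid if $B$, $z^*$ and $AA^T$ are supplied for free.*

*b) With probability at least $1-\delta$, Algorithm 1, with parameters depending only on $\alpha$ and $\delta$, finds an $\varepsilon$-close point using at most*
$$C\min\{1/\varepsilon,\ N\log(2+1/(N\varepsilon))\}$$
*products. Together with the final phase of Subsection 4.2, it finds an $\varepsilon$-KKT triple using at most $C\min\{N,\varepsilon^{-1/3}\}\log(1/\varepsilon)$ products. Operation O.3 is never used.*

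Since $m$ products reveal $A$, the complexity of finding an $\varepsilon$-close point is $\Theta(\min\{N,1/\varepsilon\})$. Access to O.3 improves it by at most a constant factor.

The closest earlier upper bound is due to Xiong [22]. In this model, with fixed failure probability, his restarted primal-dual hybrid gradient method identifies the optimal basis in $\tilde O(N^{2.5})$ iterations. It then converges linearly, with $O(N)$ iterations per digit. His analysis also covers sub-Gaussian data and is explicit in $\delta$, which ours is not. Algorithm 1 reduces the first bound to $O(N\log N)$ and has dimension-free bounds at moderate accuracy. Average-case rates for unconstrained quadratic problems are studied in [14].

Lower bounds for matrix-vector algorithms are known for eigenvalue problems [18], linear systems [5, 7, 17] and matrix games [21]. In particular, [5] shows that linearly many products are needed for linear regression at inverse polynomial accuracy. For estimation with Gaussian designs, [6] bounds the error of general first-order methods after a fixed number of iterations as the dimension tends to infinity. To our knowledge, matching bounds for a random LP, valid for all algorithms and up to linearly many calls, are new.

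We borrow several ideas. Restarting at averaged iterates comes from [2], and a separate feasibility phase from [3]. Our lower bound measures the information gained per query, as in [18], through a Fisher information argument of van Trees type [8]. The main new ingredients are an error bound valid at every scale and a recursion for the inverse squared distance from $x^*$ to the explored subspace.

Section 2 collects probabilistic tools. Section 3 proves the error bound. Section 4 presents the method and proves Theorem 1.1(b). Section 5 proves Theorem 1.1(a), and Section 6 contains final remarks.

### 1.1 Notation

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. Index sets used as subscripts select entries or columns. The orthogonal projector onto a subspace $S$ is $\Pi_S$. We put $L=\ker A$ and $Q=\Pi_{L^\perp}$. Then $Q$ is a *uniform projector* of rank $m$, meaning that its law is rotation invariant.

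For $p=(x,y,z)$ with $x,z\ge0$, define

$$d(p)=\frac{\|p-p^*\|}{\sqrt N},\qquad \rho(p)=\frac{\|Ax-b\|+\|A^Ty+z-c\|}{\sqrt N},\qquad\gamma(p)=\frac{\langle z^*,x\rangle+\langle x^*,z\rangle}{N}.$$

Substituting A.3 gives

$$\langle c,x\rangle-\langle b,y\rangle=N\gamma(p)+\langle y^*,Ax-b\rangle-\langle x^*,A^Ty+z-c\rangle.\tag{2}$$

The letter $C$ denotes constants that may change from line to line and, unless stated otherwise, depend only on $\alpha$ and $\delta$. We always assume $N\ge C$.

## 2 Probabilistic tools

Let $\mathcal E_0$ be the event that the singular values of $A$ lie in $[\alpha/4,3]$ and that $\|x^*\|,\|z^*\|\le2\sqrt N$. Standard Gaussian estimates give $\mathbb P(\mathcal E_0)\ge1-Ce^{-N/C}$. On $\mathcal E_0$ we also have $\|y^*\|\le C\sqrt N$.

**Proposition 2.1.** *Let $\Omega$ be a compact subset of the unit sphere of $\mathbb R^n$, and let $\psi$ be continuous on $\Omega$. Put $\omega=\mathbb E\max_{w\in\Omega}(\langle g,w\rangle-\psi(w))$, where $g$ is standard Gaussian. Let $\Gamma$ be a $j\times n$ standard Gaussian matrix, and let $M$ be a fixed matrix with $j$ columns. For $t>0$, each of the following holds with probability at least $1-e^{-t^2/2}$:*

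$$\min_{w\in\Omega}\big(\|\Gamma w\|+\psi(w)\big)\ge\sqrt{j-1}-\omega-t,$$

$$\max_{w\in\Omega}\big(\|M\Gamma w\|-\|M\|\psi(w)\big)\le\|M\|_F+\|M\|(\omega+t).$$

*Proof.* These are Gordon's and Chevet's inequalities [9] with a deterministic offset. Let $u$ range over unit vectors, and let $h,g,g_0$ be independent standard Gaussians.

For $t=0$, the first inequality holds in expectation by Gordon's comparison of $\langle u,\Gamma w\rangle+g_0$ with $\langle h,u\rangle+\langle g,w\rangle$. The second holds in expectation by the Sudakov–Fernique comparison of $\langle M^Tu,\Gamma w\rangle$ with $\langle M^Tu,h\rangle+\|M\|\langle g,w\rangle$. Both comparisons allow the same offset to be added to the two processes. Gaussian concentration, with Lipschitz constants $1$ and $\|M\|$, completes the proof. ∎

**Proposition 2.2.** *There is an absolute constant $C$ with the following properties.*

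*a) If $\Gamma$ is an $m\times(m-j)$ standard Gaussian matrix and $4\le j\le m/2$, then $\|\Gamma^\dagger\|\le C\sqrt m/j$ and $\|\Gamma^\dagger\|_F\le C\sqrt{m/j}$ with probability at least $1-Ce^{-j}$.*

*b) If $\Gamma$ is an $m\times m$ standard Gaussian matrix, then $\mathbb P(\|\Gamma^{-1}\|_F>t\sqrt m)\le C/t$.*

*Proof.* Part a) follows from [10, Proposition 10.4]. For b), we argue as in [16]. For an independent Gaussian vector $g$, the norm $\|\Gamma^{-1}g\|$ has the law of $\|g\|/|g_0|$, where $g_0$ is an independent standard normal variable. Given $\Gamma$, this norm exceeds $\|\Gamma^{-1}\|_F/2$ with probability bounded below, by the Paley–Zygmund inequality. ∎

**Proposition 2.3.** *Let $P$ be a uniform projector of rank $\mu<\nu$ on a space of dimension $\nu$. Let $\mathcal A$ be an affine subspace of dimension $e<\mu$ with $0\notin\mathcal A$. Then*

$$\frac{\min_{w\in\mathcal A}\|Pw\|^2}{\min_{w\in\mathcal A}\|w\|^2}\sim\mathrm{Beta}\Big(\frac{\mu-e}2,\frac{\nu-\mu}2\Big).$$

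*Proof.* Write $\mathcal A=w_0+W$ with $w_0\perp W$. The numerator is the squared norm of the projection of $w_0$ onto $\operatorname{range}(P)\cap W^\perp$. This is a uniformly distributed subspace of $W^\perp$ of dimension $\mu-e$. ∎

For $\beta\sim\mathrm{Beta}(s/2,s'/2)$, we have $\mathbb E\beta=s/(s+s')$ and, if $s>2$, $\mathbb E\beta^{-1}=(s+s'-2)/(s-2)$.

## 3 An error bound at every scale

This section proves the following estimate.

**Theorem 3.1.** *Assume A.1–A.3. With probability at least $1-\delta$, the event $\mathcal E_0$ holds and*

$$d(p)\le C\Big(\eta+\frac{\rho(p)}{\bar\eta}+\frac{\gamma(p)}{\bar\eta^{\,2}}\Big),\qquad\bar\eta:=\max\{\eta,1/N\},\tag{3}$$

*for all $\eta\in[0,1]$ and all $p=(x,y,z)$ with $x,z\ge0$.*

The basis matrix $A_B$ is square and badly conditioned. The proof uses the fact that about $\eta N$ basic variables lie within $\eta$ of zero, so that their sign constraints act as additional equations.

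**Lemma 3.2.** *Let $20\le j\le m/8$ be an integer and put $\eta=j/N$. With probability at least $1-Ce^{-j/C}$, every $x\ge0$ satisfies*

$$\|x-x^*\|\le C\Big(\eta\sqrt N+\frac{\|Q(x-x^*)\|}{\eta}+\frac{\langle z^*,x\rangle}{\eta^2\sqrt N}\Big).$$

*Here $C$ depends only on $\alpha$.*

*Proof.* Each estimate below fails with probability at most $Ce^{-j/C}$.

Let $T\subset B$ index the $j$ smallest entries of $x_B^*$. Put $F=B\setminus T$ and $F^c=\{1,\dots,N\}\setminus F$. Chernoff's bound gives $x_i^*\le8j/m$ on $T$, and hence $\|x_T^*\|\le C\eta\sqrt j$.

Let $\lambda=2N/j$, let $\Omega$ be the set of nonnegative unit vectors in $\mathbb R^{F^c}$, and let $\psi(w)=\lambda\langle z^*,w\rangle$. Put $\phi(s)=\mathbb E(g_0-s)_+^2$ for a standard normal $g_0$. Since $z_T^*=0$, the quantity $\omega$ in Proposition 2.1 satisfies

$$\omega^2\le\mathbb E_g\|(g-\lambda z^*_{F^c})_+\|^2=\frac j2+\sum_{i\notin B}\phi(\lambda z_i^*).$$

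The terms in the sum are independent and lie in $[0,1/2]$. Each has mean at most $\lambda^{-1}\sqrt{2/\pi}\int_0^\infty\phi\le1/(4\lambda)$. The sum therefore has mean at most $j/8$, and Chernoff's bound gives $\omega^2\le3j/4$.

Condition on $x^*$, $z^*$ and $G_F$. Let $M=G_F^\dagger$, and let $\Pi$ project onto the $j$-dimensional space $\operatorname{range}(G_F)^\perp$. The matrix $G_{F^c}$ is still standard Gaussian. Propositions 2.1 and 2.2(a) give $\|M\|\le C\sqrt N/j$ and, for all $w\in\mathbb R_+^{F^c}$,

$$\|\Pi G_{F^c}w\|+\psi(w)\ge\frac{\sqrt j}{20}\|w\|,\qquad\|MG_{F^c}w\|\le\frac{C\sqrt N}{j}\big(\sqrt j\|w\|+\psi(w)\big).\tag{4}$$

We also have $\|\Pi G_Tx_T^*\|\le2\sqrt j\|x_T^*\|$ and $\|G\|\le3\sqrt N$.

Now take $x\ge0$, and put $\Delta=x-x^*$ and $w=x_{F^c}$. Then

$$G\Delta=G_F\Delta_F+G_{F^c}w-G_Tx_T^*.\tag{5}$$

Define $\Theta=\|G\Delta\|+\sqrt j\|x_T^*\|+\lambda\langle z^*,x\rangle$. Applying $\Pi$ to (5) and using the first inequality in (4), we obtain $\sqrt j\|w\|\le C\Theta$.

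Next apply $M$ to (5). Use the second inequality in (4) for $w$ and for $x_T^*$ extended by zeros. This gives $\|\Delta_F\|\le C\sqrt N\,\Theta/j$.

It follows that $\|\Delta\|\le C\sqrt N\,\Theta/j$. Since $\Theta\le3\sqrt N\|Q\Delta\|+C\eta j+2\langle z^*,x\rangle/\eta$, the lemma follows. ∎

**Lemma 3.3.** *With probability at least $1-\delta$, every $x\ge0$ satisfies*

$$\|x-x^*\|\le C\big(N\|Q(x-x^*)\|+N^{3/2}\langle z^*,x\rangle\big).$$

*Proof.* Let $M=G_B^{-1}$, and let $g_i$ be the $i$th column of $G$. Outside an event of probability $\delta/2$, we have $\|M\|_F\le C\sqrt N$ and $\|G\|\le3\sqrt N$.

The half-normal density is at most $1$. Hence, for $i\notin B$,

$$\mathbb P\big(tz_i^*<1+\|Mg_i\|\ \big|\ M\big)\le(1+\|M\|_F)/t.$$

Take $t=CN^{3/2}$. By a union bound, $1+\|Mg_i\|\le tz_i^*$ for all $i\notin B$, outside a further event of probability $\delta/2$. To finish, use

$$\|x-x^*\|\le\|MG(x-x^*)\|+\sum_{i\notin B}(1+\|Mg_i\|)x_i.\qquad∎$$

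*Proof of Theorem 3.1.* The two lemmas concern only $(Q,B,x^*,z^*)$. The quadruple $(I-Q,B^c,z^*,x^*)$ follows the same model, with $N-m$ in place of $m$. So both lemmas also have dual versions.

Choose $j_0=j_0(\alpha,\delta)$ so that the failure probabilities in Lemma 3.2, summed over $j\ge j_0$, are at most $\delta/8$. Apply Lemma 3.3 with $\delta/8$. On $\mathcal E_0$ we have

$$\|Q(x-x^*)\|+\|(I-Q)(z-z^*)\|\le C\sqrt N\rho(p),\qquad\|y-y^*\|\le C\big(\|z-z^*\|+\sqrt N\rho(p)\big).$$

For $\eta\ge j_0/N$, inequality (3) follows from Lemma 3.2 and its dual, with an admissible $j$ within a constant factor of $\eta N$. For $\eta<j_0/N$, it follows from Lemma 3.3 and its dual, because $N\le j_0/\bar\eta$. ∎

## 4 A restarted inexact BD method

This section has two parts. The first treats the distance to the solution, and the second treats $\varepsilon$-KKT triples. Throughout, we work on the event of Theorem 3.1.

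### 4.1 The method and its convergence

Steps 1–3 below form one iteration of Algorithm 1 of [12], with both scaling factors equal to one. They are an instance of the hybrid proximal extragradient method [19].

---

**Algorithm 1: Restarted inexact BD method for (1)**

**0)** Fix $\sigma_w=1/2$, $\sigma=3/4$, $\tilde\lambda=(\sigma^2-\sigma_w^2)^{1/2}$ and an integer $K_0\ge1$. Set $p_0=0$. For $\ell=0,1,\dots$, set $p=(x,y,z)=p_\ell$, repeat steps 1–3 exactly $K_\ell=K_0\min\{2^\ell,N\}$ times, and then perform step 4.

**1)** Set $\tilde z=(z-\tilde\lambda x)_+$ and $u=(\tilde\lambda x-z)_+/\tilde\lambda$.

**2)** Use CG to find $(\tilde x,\tilde y)$ such that $v_x=c-A^T\tilde y-\tilde z$ and $v_y=A\tilde x-b$ satisfy
$$\|\tilde\lambda(v_x,v_y)+(\tilde x,\tilde y)-(x,y)\|\le\sigma_w\|(\tilde x,\tilde y)-(x,y)\|.$$

**3)** Set $v_z=\tilde x-u$, $v=(v_x,v_y,v_z)$ and $\tilde p=(\tilde x,\tilde y,\tilde z)$. Let $\lambda$ be the largest number with $\|\lambda v+\tilde p-p\|\le\sigma\|\tilde p-p\|$. Replace $p$ by $p-\lambda v$.

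**4)** Let $p_{\ell+1}$ be the average of the $K_\ell$ triples $(u,\tilde y,\tilde z)$, weighted by their stepsizes $\lambda$.

---

Three comments are in order. First, $u,\tilde z\ge0$ and $\langle u,\tilde z\rangle=0$. If $v=0$, then $\tilde p$ is optimal and we stop. Second, $\tilde\lambda v_z+\tilde z-z=\tilde\lambda(\tilde x-x)$. Hence $\tilde\lambda$ satisfies the inequality in step 3, and $\lambda\ge\tilde\lambda$. Third, step 2 reduces to a linear system with matrix $I+\tilde\lambda^2AA^T$, whose eigenvalues lie in $[1,10]$. By [12, Subsection 4.1 and Proposition A.1], it takes a bounded number of CG iterations, so each iteration of the method uses $O(1)$ products.

The next lemma is the usual ergodic estimate [13], written in our notation.

**Lemma 4.1.** *We have $\rho(p_{\ell+1})\le Cd(p_\ell)/K_\ell$ and $\gamma(p_{\ell+1})\le Cd(p_\ell)^2/K_\ell$.*

*Proof.* In $\langle v,\tilde p-p^*\rangle$ the skew-symmetric terms cancel, leaving

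$$\langle v,\tilde p-p^*\rangle=\langle x^*-u,\tilde z-z^*\rangle=\langle x^*,\tilde z\rangle+\langle z^*,u\rangle\ge0.$$

With $p^+=p-\lambda v$, step 3 gives

$$\|p-p^*\|^2-\|p^+-p^*\|^2=2\lambda\langle v,\tilde p-p^*\rangle+\|\tilde p-p\|^2-\|\tilde p-p^+\|^2\ge2\lambda\langle v,\tilde p-p^*\rangle.$$

Summing over the stage proves the bound on $\gamma$.

The distances to $p^*$ do not increase, so the weighted average $\bar v$ of the vectors $v$ satisfies $\|\bar v\|\le2\|p_\ell-p^*\|/(\tilde\lambda K_\ell)$. The primal and dual residuals of $p_{\ell+1}$ are $\bar v_y-A\bar v_z$ and $-\bar v_x$. This proves the bound on $\rho$. ∎

**Theorem 4.2.** *There are constants $C_0$ and $K_0$, depending only on $\alpha$ and $\delta$, such that $d(p_\ell)\le C_02^{-\ell}$ for all $\ell\ge0$, on the event of Theorem 3.1.*

*Proof.* Choose $C_0\ge1$ with $d(0)\le C_0$, and assume the claim for $\ell$. Apply (3) to $p_{\ell+1}$ with $\eta=\theta2^{-\ell}$, where $\theta\in(0,1)$.

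With $n_\ell=\min\{2^\ell,N\}$, we have $\bar\eta\ge\theta/n_\ell$ and $n_\ell\,d(p_\ell)\le C_0$. Lemma 4.1 then gives

$$d(p_{\ell+1})\le C\Big(\theta+\frac{C_0}{K_0\theta}+\frac{C_0^2}{K_0\theta^2}\Big)2^{-\ell}.$$

Choosing first $\theta$ small and then $K_0$ large makes the right side at most $C_02^{-\ell-1}$. ∎

Summing $K_\ell$ over the first $\lceil\log_2(C_0/\varepsilon)\rceil$ stages proves the first assertion of Theorem 1.1(b).

**Corollary 4.3.** *With probability at least $1-2\delta$, every restart point $p_\ell=(x,y,z)$ produced after $CN\log N$ iterations satisfies $\{i:x_i>z_i\}=B$.*

*Proof.* With probability at least $1-\delta$, every entry of $x^*+z^*$ is at least $\delta/N$. It is then enough that $d(p_\ell)\le\delta N^{-3/2}/2$. ∎

### 4.2 A final feasibility phase

Let $\eta=2^{-\ell}\in[1/N,1/C]$ and write $p_{\ell+1}=\bar p=(\bar x,\bar y,\bar z)$. By Lemma 4.1 and Theorem 4.2, this point is obtained with $O(1/\eta)$ products and satisfies

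$$d(\bar p)\le C\eta,\qquad\rho(\bar p)\le C\eta^2,\qquad\gamma(\bar p)\le C\eta^3.\tag{6}$$

We will reduce $\rho$ to order $\eta^3$ while keeping $\gamma$ of that order.

**Lemma 4.4.** *Let $r\in\mathbb R^N$ with $\|r\|\le4\eta^2\sqrt N/\alpha$. There is $x\ge0$ such that*

$$x-x^*-r\in L,\qquad\langle z^*,x\rangle\le C\eta^3N,\qquad\|x-x^*\|\le C\eta\sqrt N.$$

*The same holds with the roles of $(x,x^*,L)$ and $(z,z^*,L^\perp)$ interchanged.*

*Proof.* The dual of $\min\{\langle z^*,x\rangle:x\ge0,\ x-x^*-r\in L\}$ is

$$\max\{\langle z^*-z,r\rangle-\langle x^*,z\rangle:\ z\ge0,\ z-z^*\in L^\perp\}.$$

This problem is feasible. For any feasible $z$, apply (3) at scale $\eta'\in[\eta,1]$ to the triple $(x^*,y,z)$ whose residuals vanish. We get

$$\|z-z^*\|\le C\Big(\eta'\sqrt N+\frac{\langle x^*,z\rangle}{\eta'^2\sqrt N}\Big).$$

If $\eta'$ is a sufficiently large constant multiple of $\eta$, the dual objective is therefore at most $C\eta^3N$. LP duality provides $x$, and (3) applied to $(x,y^*,z^*)$ bounds $\|x-x^*\|$. The other assertion is symmetric. ∎

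For a constant $\Lambda$, define

$$\mathcal C_P=\{x\ge0:\ \langle\bar z,x\rangle\le\Lambda\eta^3N,\ \|x-\bar x\|\le\Lambda\eta\sqrt N\},$$

$$\mathcal C_D=\{(y,z):\ z\ge0,\ \langle\bar x,z\rangle\le\Lambda\eta^3N,\ \|(y,z)-(\bar y,\bar z)\|\le\Lambda\eta\sqrt N\}.$$

Projecting onto these sets requires no access to $A$. The final phase minimizes $\|Ax-b\|^2$ over $\mathcal C_P$ and $\|A^Ty+z-c\|^2$ over $\mathcal C_D$. It starts from $\bar p$ and uses the accelerated projected gradient method with restarts.

**Proposition 4.5.** *For a suitable $\Lambda=\Lambda(\alpha,\delta)$, the final phase returns a $C\eta^3$-KKT triple after $C\eta^{-1}\log(1/\eta)$ products.*

*Proof.* We treat the primal problem; the dual one is symmetric. Split $\langle\bar z-z^*,x-x^*\rangle$ along $L$ and $L^\perp$. By (6),

$$|\langle\bar z,x\rangle-\langle z^*,x\rangle-\langle\bar z,x^*\rangle|\le C\eta^2\sqrt N\|x-x^*\|+C\eta\sqrt N\|Ax-b\|.\tag{7}$$

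For large $\Lambda$, it follows that $\mathcal C_P$ contains $\bar x$ and all the points $x$ provided by Lemma 4.4. Hence $A\mathcal C_P-b$ contains the ball of radius $\eta^2\sqrt N$ about the origin.

We now use Robinson's argument [15]. Given $x\in\mathcal C_P$, choose $x'\in\mathcal C_P$ whose residual has norm $\eta^2\sqrt N$ and direction opposite to $Ax-b$. A convex combination of $x$ and $x'$ has zero residual. Therefore

$$\operatorname{dist}\big(x,\ \mathcal C_P\cap\{x'':Ax''=b\}\big)\le2\Lambda\|Ax-b\|/\eta.$$

After $s$ steps, the accelerated method has squared residual at most $4\|A\|^2/s^2$ times the squared initial distance to this set [4]. Thus $O(1/\eta)$ steps halve the residual, and $O(\log(1/\eta))$ restarts reduce it to $\eta^3\sqrt N$.

At the resulting point, (7) gives $\langle z^*,x\rangle\le C\eta^3N$. Together with the dual estimates, (2) bounds the duality gap by $C\eta^3N$. ∎

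If $\varepsilon\ge CN^{-3}$, take $\eta$ to be a sufficiently small constant multiple of $\varepsilon^{1/3}$. Otherwise, run Algorithm 1 until Theorem 4.2 guarantees $d(p_\ell)\le\varepsilon/C$, which takes $O(N\log(1/\varepsilon))$ products. This completes the proof of Theorem 1.1(b).

## 5 Lower bounds

In this section, constants depend only on $\alpha$, except in the last paragraph. The main result is the following.

**Theorem 5.1.** *Assume A.1–A.3, and let $1\le k\le\alpha N/16$ and $\theta\in(0,1]$. Suppose an algorithm knows $B$, $z^*$ and $AA^T$, makes at most $k$ calls, and returns $\hat x$. Then*

$$\mathbb P\big(\|\hat x-x^*\|\le\theta\sqrt N/k\big)\le C\theta.$$

### 5.1 Reduction to projection queries

We first simulate the algorithm using only the vector $q=Qx^*$ and queries $a\mapsto Qa$. A call to O.3 returns $a-Qa+q$, so it needs one query.

For O.1, write $A=RO$ with $R=(AA^T)^{1/2}$. The matrix $R$ is independent of $O$. Given $Q$, the restriction of $O$ to $L^\perp$ is a uniform isometry onto $\mathbb R^m$. We sample this isometry as needed, keeping a subspace $U'\subset L^\perp$ on which it is known.

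- To compute $Aa=RO(Qa)$, query $Qa$. Map its new direction, if any, to a uniform unit vector orthogonal to $OU'$.
- To compute $A^Ty=O^T(Ry)$, we need at most one uniform unit vector in $L^\perp\cap U'^\perp$. Query $Qg$ for a Gaussian $g$, remove its component in $U'$, and normalize.

The vector $b=ROq$ needs no query, and $c$ needs one. We also treat $\hat x$ as a last query.

After conditioning on $R$, $z^*$ and all auxiliary randomness, we obtain a deterministic procedure. It receives $q$ and makes $k+2$ queries $a_1,a_2,\dots$. Put

$$U_t=\operatorname{span}\{q,Qa_1,\dots,Qa_t\},\qquad V_t=\operatorname{span}\{(I-Q)a_i:i\le t\},\qquad S_t=U_t\oplus V_t.$$

Since $Q$ is known on $S_t$, we may assume that $a_{t+1}$ is a unit vector orthogonal to $S_t$. Let $\mathcal H_t$ be the history after $t$ queries, and define

$$D_t=\operatorname{dist}(x^*,S_t)^2,\qquad m_t=m-t-1.$$

Then $\|\hat x-x^*\|^2\ge D_{k+2}$. We shall bound the growth of $\mathbb E[1/D_t]$.

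We use the following consequence of rotation invariance. Conditionally on adaptive queries to a uniform projector and their answers, its restriction to the orthogonal complement of their span is again uniform.

Given $x^*$, the vector $q$ is itself the answer to a query. Hence, with $S_t'=S_t+\operatorname{span}\{x^*\}$:

**(U)** Given $(x^*,\mathcal H_t)$, the restriction of $Q$ to $S_t'^\perp$ is a uniform projector of rank $m_t$ and nullity $N-m-t-1$.

The dimensions here follow by induction. Almost surely, $\dim U_t=t+1$, $\dim V_t=t$ and $D_t>0$. Indeed, Lemma 5.2 at time $t$ shows that $\Pi_{S_t^\perp}x^*$ is almost surely not parallel to $a_{t+1}$. Then (U), as in the derivation of (10) below, gives the three properties at time $t+1$. Also, $Q$ is almost surely injective on the coordinate subspace $\mathbb R^B$.

### 5.2 The posterior distribution

Let $f$ be the half-normal density, and define

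$$Y_t=\{x\in\mathbb R^B:\Pi_{U_t}x=q\}.$$

This affine space has dimension $m_t$. Denote its direction space by $Y_t^0$. The map $\Pi_{S_t^\perp}$ is injective on $Y_t^0$, because $Y_t^0\cap S_t\subset\mathbb R^B\cap L=\{0\}$. Likewise, any point of $Y_t\cap S_t$ would satisfy $Qx=q$ and hence equal $x^*$. So $D_t>0$ implies $Y_t\cap S_t=\emptyset$.

**Lemma 5.2.** *Given $\mathcal H_t$, the vector $x^*$ has a density on $Y_t$ proportional to*

$$\operatorname{dist}(x,S_t)^{-m_t}\prod_{i\in B}f(x_i).$$

*Proof.* Consider a reference law $\mathbb P_0$ under which $Q$ is uniform and $q$ is a standard Gaussian vector in $L^\perp$. Under either law, $x^*$ is the unique solution of $Qx=q$ in $\mathbb R^B$.

The true law of $(Q,q)$ has a density with respect to $\mathbb P_0$. This density is a function of $\|q\|$ times

$$\frac{\prod_{i\in B}f(x_i^*)}{|\det(Q:\mathbb R^B\to L^\perp)|}.\tag{8}$$

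Under $\mathbb P_0$ and given $\mathcal H_t$, the space $\hat U=L^\perp\cap S_t^\perp$ is uniformly distributed in $S_t^\perp$. Represent it as the row space of a standard Gaussian matrix $\Gamma$ with $m_t$ rows, acting on $S_t^\perp$.

Parametrize $Y_t$ by $w\in\mathbb R^{m_t}$ so that

$$\Pi_{S_t^\perp}x=Kw+r,\qquad K^TK=I,\qquad K^Tr=0,\qquad r\ne0.\tag{9}$$

The parameter $w^*$ of $x^*$ solves $\Gamma Kw=-\Gamma r$.

Since $Q$ maps $Y_t^0$ into $\hat U$, the determinant in (8) factors by block triangularity. In absolute value, it equals an $\mathcal H_t$-measurable factor times $|\det\Gamma K|/\det(\Gamma\Gamma^T)^{1/2}$.

The matrix $\Gamma\Gamma^T$ is independent of $\hat U$, and $\mathbb E\det(\Gamma\Gamma^T)^{-1/2}$ is finite. In Bayes' formula we may therefore replace the denominator of (8) by $|\det\Gamma K|$.

Finally, $\Gamma r$ is independent of $\Gamma K$ and has the Gaussian density $\varphi_r$ with covariance $\|r\|^2I$. For measurable $h\ge0$, a change of variables gives

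$$\mathbb E\frac{h(w^*)}{|\det\Gamma K|}=\int h(w)\,\mathbb E\varphi_r(\Gamma Kw)\,dw=\int\frac{h(w)\,dw}{\big(2\pi(\|w\|^2+\|r\|^2)\big)^{m_t/2}}.$$

Since $\|w\|^2+\|r\|^2=\operatorname{dist}(x,S_t)^2$, this proves the lemma. ∎

The jump of $f$ at zero prevents a direct use of Fisher information. We remove it by conditioning on a few small coordinates. Put

$$\eta=\frac{\theta}{32k},\qquad\chi(s)=(1-e^{-s/\eta})^4\quad(s>0).$$

Form a random set $T\subset B$ as follows. Include the indices $1$ and $2$. Given $x^*$, include every other $i\in B$ independently with probability $1-\chi(x_i^*)$. The algorithm does not see $T$.

Put $F=B\setminus T$ and $j=|T|$. Since $\mathbb E[1-\chi(x_i^*)]\le4\eta$, Markov's inequality shows that

$$2\le j\le2+\frac m{8k}$$

with probability at least $1-\theta$. From now on, **all expectations are conditional on a set $T$ satisfying this bound**.

The coordinates of $x^*$ remain independent, and $Q$ remains uniform and independent of $x^*$. The coordinates in $F$ have density proportional to $f\chi$. Write $f\chi=e^{-\Phi}$ on $(0,\infty)$. Then

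$$\Phi''(s)=1+\frac{4e^{-s/\eta}}{\eta^2(1-e^{-s/\eta})^2},\qquad\mathbb E\Phi''(x_i^*)\le\frac{1+4/\eta}{1-4\eta}\le\frac{10}\eta\quad(i\in F).$$

Let $W_t=Y_t^0\cap\mathbb R^F$ and $n=\dim W_t$, so that $m_t-j\le n\le m_t$. For $t\le k+1$, our restrictions give $n-3\ge m/2$ and $N-m-t-3\ge\alpha N/2$.

For $i\in F$, define

$$h_{t,i}=\max\{w_i^2:\ w\in W_t,\ \operatorname{dist}(w,S_t)\le1\}.$$

The next lemma shows that no choice of queries makes these quantities large on average.

**Lemma 5.3.** *For $t\le k+1$ and $i\in F$, we have $\mathbb E[h_{t,i}\mid x^*]\le6/\alpha$.*

*Proof.* Put $Z=1/\min\{\|Qw\|^2:w\in\mathbb R^F,\ w_i=1\}$. By Proposition 2.3,

$$Z^{-1}\sim\mathrm{Beta}\Big(\frac{j+1}2,\frac{N-m}2\Big),\qquad\text{so}\qquad\mathbb E[Z\mid x^*]\le\frac N{j-1}.$$

Condition on $(x^*,\mathcal H_t)$. We may assume $h_{t,i}>0$. Restricting the minimum to $w\in W_t$ can only increase it.

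For such $w$, we have $Qw=Qw'$, where $w'=\Pi_{S_t'^\perp}w$. As $w$ ranges over $\{w\in W_t:w_i=1\}$, the vector $w'$ ranges over an affine space of dimension $n-1$. This space avoids the origin, because $Q$ is injective on $\mathbb R^F$. Its squared distance to the origin is at most $1/h_{t,i}$.

By (U) and Proposition 2.3, $Z\ge h_{t,i}/\beta$, where conditionally

$$\beta\sim\mathrm{Beta}\Big(\frac{m_t-n+1}2,\frac{N-m-t-1}2\Big).$$

The conditional mean of $\beta$ is at most $2(j+1)/(\alpha N)$. Jensen's inequality gives

$$\mathbb E[Z\mid x^*,\mathcal H_t]\ge\frac{\alpha N}{2(j+1)}\,h_{t,i}.$$

Take expectations and use $(j+1)/(j-1)\le3$. ∎

### 5.3 The gain from one query

**Lemma 5.4.** *Put $I_t=\mathbb E[1/D_t]$. Then $I_0\le C/N$ and, for $t\le k+1$,*

$$I_{t+1}\le\Big(1+\frac{Cj}N\Big)I_t+\frac C{\eta N}.$$

*Proof.* We have $D_0=\|x^*\|^2\beta_0$, where $\beta_0\sim\mathrm{Beta}((N-m)/2,m/2)$ is independent of $x^*$. Since $\chi$ is increasing, $\|x_F^*\|^2$ stochastically dominates a chi-squared variable with $|F|$ degrees of freedom. Hence $I_0\le C/N$.

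For the recursion, write $a=a_{t+1}$ and $x_\perp=\Pi_{S_t^\perp}x^*$. Note that $x_\perp\in L$. Define

$$\vartheta=\frac{\langle a,x_\perp\rangle}{\|x_\perp\|},\qquad D_t^a=\operatorname{dist}(x_\perp,\operatorname{span}\{a\})^2=(1-\vartheta^2)D_t.$$

By (U), we have $\|(I-Q)a\|^2=\vartheta^2+(1-\vartheta^2)\beta$, where

$$\beta\sim\mathrm{Beta}\Big(\frac{N-m-t-1}2,\frac{m_t}2\Big)$$

is independent of $(x^*,\mathcal H_t)$. In particular, $\mathbb E\beta^{-1}\le2/\alpha$.

The vector $Qa$ is orthogonal to $x_\perp$. Thus $D_{t+1}=D_t\big(1-\vartheta^2/\|(I-Q)a\|^2\big)$, which rearranges to

$$\frac1{D_{t+1}}=\frac1{D_t}+\frac1\beta\Big(\frac1{D_t^a}-\frac1{D_t}\Big).\tag{10}$$

It remains to bound $\mathbb E[1/D_t^a]$. Condition on $\mathcal H_t$ and $x_T^*$, and denote this expectation by $\mathbb E'$. Then $x^*$ lies in a known translate of $W_t$ contained in $Y_t$. Parametrize this translate by $w\in\mathbb R^n$ as in (9), with new $K$ and $r\ne0$.

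By Lemma 5.2, the parameter $w$ has density

$$\pi(w)\propto(\|w\|^2+\|r\|^2)^{-m_t/2}\prod_{i\in F}(f\chi)(x_i(w)).$$

Here $f\chi$ is extended by zero to the negative axis. It vanishes to fourth order at the origin. Consequently $\pi$ is twice continuously differentiable with rapidly decaying derivatives, and $\sqrt\pi$ is continuously differentiable.

Integrating the Laplacian of $\pi$ over $\mathbb R^n$ shows that its Fisher information satisfies

$$J:=\mathbb E'\|\nabla\log\pi\|^2=-\mathbb E'[\operatorname{tr}\nabla^2\log\pi].$$

By the definition of $h_{t,i}$, we have $\|\nabla_wx_i\|^2=h_{t,i}$. The Laplacian of $\frac12\log(\|w\|^2+\|r\|^2)$ is at most $n/(\|w\|^2+\|r\|^2)$. Therefore

$$J\le m_tn\,\mathbb E'[1/D_t]+\sum_{i\in F}h_{t,i}\,\mathbb E'\Phi''(x_i^*).\tag{11}$$

Let $w'$ be the projection of $w$ onto an $(n-1)$-dimensional subspace orthogonal to $K^Ta$. Then $Kw'\perp a$ and $\langle Kw',x_\perp\rangle=\|w'\|^2$. It follows that $D_t^a\ge\|w'\|^2$.

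Hardy's inequality [11] states that, for $\nu\ge3$ and $\psi\in H^1(\mathbb R^\nu)$,

$$\int\frac{\psi(\xi)^2}{\|\xi\|^2}\,d\xi\le\frac4{(\nu-2)^2}\int\|\nabla\psi\|^2.$$

Apply it to $\sqrt\pi$ in the variable $w'$, with $\nu=n-1$, and integrate over the remaining coordinate. This gives

$$\mathbb E'[1/D_t^a]\le\frac J{(n-3)^2}.\tag{12}$$

Since $m_t\le n+j$, $n-3\ge m/2$ and $j\ge2$, we have $m_tn/(n-3)^2\le1+Cj/N$. Lemma 5.3 gives

$$\mathbb E\sum_{i\in F}h_{t,i}\Phi''(x_i^*)\le\frac{60m}{\alpha\eta}.$$

Taking expectations in (11) and (12), we obtain

$$\mathbb E[1/D_t^a]\le(1+Cj/N)I_t+C/(\eta N).$$

Substituting this into (10) proves the recursion. ∎

*Proof of Theorem 5.1.* The bounds on $j$ and $k$ give $(k+2)j/N\le C$. Iterating Lemma 5.4 yields

$$I_{k+2}\le\frac{Ck}{\eta N}\le\frac{Ck^2}{\theta N}.$$

By Markov's inequality, the conditional probability that $D_{k+2}\le\theta^2N/k^2$ is at most $C\theta$. The excluded sets $T$ have total probability at most $\theta$. ∎

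*Proof of Theorem 1.1(a).* The first assertion is Theorem 5.1 with $\theta=k\varepsilon$. For the second, work on the event of Theorem 3.1 with $\delta/2$ in place of $\delta$. By (2), every $\varepsilon$-KKT triple $p$ satisfies $\rho(p)\le2\varepsilon$ and $\gamma(p)\le C\varepsilon$. Inequality (3) with $\eta=\varepsilon^{1/3}$ then gives $d(p)\le C\varepsilon^{1/3}$. Now apply the first assertion, with $\delta/2$ and this accuracy. ∎

## 6 Concluding remarks

The upper and lower bounds come from the same feature of the model: a fraction of order $\eta$ of the basic variables lies within $\eta$ of zero. In Lemma 3.2, these variables supply the margin that the square basis matrix lacks. In Lemma 5.4, revealing them multiplies the inverse squared error by only $1+O(\eta)$ per query, and the remaining prior information adds only $O(1/\eta)$ per query after normalization. Both arguments identify $1/\eta$ calls as the cost of accuracy $\eta$.

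The results have several limits. First, they concern the dense Gaussian planted model with $m$ proportional to $N$. They do not cover sparse matrices or the semidefinite instances tested in [12]. Second, a factor $\log(1/\varepsilon)$ remains between the two bounds for $\varepsilon$-KKT triples. Third, for $\varepsilon<1/N$, Algorithm 1 is optimal only up to the factor $\log(2+1/(N\varepsilon))$. In that range the sharp upper bound comes from reading the whole matrix. Finally, the lower bounds count calls to O.1 and O.3, so they do not bound the arithmetic cost of methods with direct access to the entries of $A$.

## References

[1] K. M. Anstreicher, J. Ji, F. A. Potra and Y. Ye. Probabilistic analysis of an infeasible-interior-point algorithm for linear programming. *Math. Oper. Res.* 24, 1999.

[2] D. Applegate, O. Hinder, H. Lu and M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Program.* 201, 2023.

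[3] D. Applegate, M. Díaz, O. Hinder, H. Lu, M. Lubin, B. O'Donoghue and W. Schudy. PDLP: a practical first-order method for large-scale linear programming. arXiv:2501.07018.

[4] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2, 2009.

[5] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[6] M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

[7] M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[8] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.

[9] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.

[10] N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Rev.* 53, 2011.

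[11] G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*. Cambridge University Press, 1952.

[12] R. D. C. Monteiro, C. Ortiz and B. F. Svaiter. An inexact block-decomposition method for extra large-scale conic semidefinite programming. Preprint.

[13] R. D. C. Monteiro and B. F. Svaiter. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. *SIAM J. Optim.* 20, 2010.

[14] F. Pedregosa and D. Scieur. Acceleration through spectral density estimation. *ICML*, 2020.

[15] S. M. Robinson. An application of error bounds for convex programming in a linear space. *SIAM J. Control* 13, 1975.

[16] A. Sankar, D. A. Spielman and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.* 28, 2006.

[17] O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.

[18] M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

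[19] M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.* 7, 1999.

[20] M. J. Todd. Probabilistic models for linear programming. *Math. Oper. Res.* 16, 1991.

[21] W. Wu and C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095.

[22] Z. Xiong. High-probability polynomial-time complexity of restarted PDHG for linear programming. arXiv:2501.00728.
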